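\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cZ}{\mathcal{Z}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\med}{med}

\begin{document}

\title{An ODE Limit and a Concentration Bound for Stochastic Approximation with Nonsmooth Gossip}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study distributed stochastic approximation in which averaging is replaced by a nonlinear, possibly random, gossip rule that need not be differentiable. Suppose the rule is nonexpansive in some norm, is semi-algebraic (more generally, definable in an o-minimal structure), and converges when run alone. The main result is that the iterates then track a well posed ordinary differential equation (ODE) on the set of its fixed points. We give exponential bounds for the tracking error and for the probability of escaping an attractor. Random rules are required to converge geometrically, which is automatic if they are piecewise affine. In general the ODE depends on the law of the noise and not only on its mean. Examples show that nonexpansiveness, definability and the rate condition cannot be dropped.
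\end{abstract}

\section{Introduction}

In the scheme of Tsitsiklis, Bertsekas and Athans \cite{TBA}, each agent averages its iterate with those of its neighbors and adds a small noisy correction. The averaging conserves a weighted mean of the iterates. This mean is an ordinary stochastic approximation, and so the whole network follows one ODE (see \cite{Borkar}). Dolhare and Borkar \cite{DB} used this picture to bound the probability that the network is trapped by a given attractor. They asked for extensions in two directions: agents that poll their neighbors at random, and nonlinear maps in place of averaging.

For many nonlinear rules of interest, the first difficulty is that no limiting ODE is known. Mathkar and Borkar \cite{MB} derived one under a Fr\'echet differentiability hypothesis. Shah and Borkar \cite{SB} noted that this hypothesis fails for projections, and treated two particular projection schemes by separate arguments. Random linear gossip is treated in \cite{BFH} and, with a common constraint set, in \cite{BJ}. In all these works the noise averages out. Medians, trimmed means and maxima, however, have kinks precisely at the consensus states, and they need not conserve any mean. The small disagreement created by the noise then contributes to the drift at first order. For a single median taken at a server this bias is well known \cite{Chen,KHJ}. On a network the disagreement has its own dynamics. If the gossip converges slowly, or its set of fixed points has corners, there may be no stationary regime over which to average.

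Our objective is to show that a limiting ODE exists nevertheless. We prove this for convergent gossip rules that are nonexpansive in some norm and are `tame', for example semi-algebraic (Theorem \ref{main}). Tameness is not required of the update or of the noise, which may be Markov. A deterministic rule may converge at any rate. We deduce a trapping bound of the form given in \cite{DB}, for rules that are both random and nonlinear, and the usual description of limit sets (Theorem \ref{trap}). We also show that the law of the noise can affect the ODE exactly when the norm is not smooth (Theorem \ref{field}). The maximum norm, which is the natural one for gossip, is such a norm. The maps in \cite{MB} need not be nonexpansive, so that result is not a special case of ours. Without differentiability, however, nonexpansiveness cannot simply be omitted (Section \ref{sharp}).

The key step is to average the map describing a long block of iterations (Lemma \ref{key}). This random map concentrates around its mean, uniformly in the stepsize. Once the update is discretized, the mean is tame, and this rules out oscillations as the stepsize tends to zero. The use of tameness for such a purpose comes from stochastic games \cite{BK,MN}. It is known to give the convergence of $F^n(x)/n$ for a single tame nonexpansive map $F$ \cite{Neyman,BGV}, and \cite{BGV} also approximates general payoffs by tame ones. We combine it with the resolvent method for nonlinear semigroups \cite{CL,BP,Kob}.

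\section{Algorithm}

There are $M$ agents, each holding a vector in $\R^d$. Stack these into $X_n\in\R^N$, $N=Md$, and fix an arbitrary norm $\|\cdot\|$ on $\R^N$. Starting from a deterministic $X_0$, the iteration is
\begin{equation}\label{alg}
X_{n+1}=F_{\xi_{n+1}}(X_n)+a(n)H(X_n,\xi_{n+1}).
\end{equation}
Here $F_z:\R^N\to\R^N$ is the gossip rule and $H$ is the update. The process $\{\xi_n\}$ carries the randomness of both. The stepsizes satisfy
\[
1\ge a(0)\ge a(1)\ge\cdots>0,\qquad \sum_n a(n)=\infty .
\]
Constant stepsizes are allowed. Put $t(n):=\sum_{i<n}a(i)$, $\cF_n:=\sigma(\xi_0,\dots,\xi_n)$ and $F^{[k]}:=F_{\xi_k}\circ\cdots\circ F_{\xi_1}$. A subscript on $P$ or $E$ gives the value or the law of $\xi_0$. Our assumptions are as follows.

\begin{itemize}
\item \textbf{(A1)} $\{\xi_n\}$ is a time-homogeneous Markov chain on a Polish space $\cZ$, with stationary law $\nu$, and $P_z(\xi_n\in\cdot)\to\nu$ in total variation, uniformly in $z$.

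\item \textbf{(A2)} $H$ is measurable and, for constants $K,L\ge1$ and all $x,y,z$,
\[
\|H(x,z)\|\le K(1+\|x\|),\qquad E_z\|H(x,\xi_1)-H(y,\xi_1)\|\le L\|x-y\|.
\]

\item \textbf{(A3)} The map $z\mapsto F_z$ is measurable and takes finitely many values. Each $F_z$ is nonexpansive: $\|F_z(x)-F_z(y)\|\le\|x-y\|$. The set $\cC$ of their common fixed points is nonempty and, with $D(x):=\dist(x,\cC)$,
\[
\lim_{k\to\infty}\sup_zE_zD(F^{[k]}(x))=0\quad\text{for every }x.
\]

\item \textbf{(A4)} The maps $F_z$ are \emph{tame}, i.e., definable in one o-minimal structure (see the Appendix).

\item \textbf{(A5)} One of the following holds.

\textbf{(D)} $F_z=F$ does not depend on $z$.

\textbf{(R)} For each bounded set there is a $k$ such that $E_zD(F^{[k]}(x))\le\frac12D(x)$ for all $x$ in that set and all $z$.
\end{itemize}

We set $\chi=0$ in case (D) and $\chi=1$ in case (R). For piecewise affine rules, (A4) is automatic and (R) follows from (A3) (Theorem \ref{field}).

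Let $h(x):=\int H(x,z)\nu(dz)$. If $\{\xi_n\}$ is i.i.d., then $H(X_n,\xi_{n+1})-h(X_n)$ is a martingale difference noise of linear growth, as in \cite{DB}. We have to specify its law because the limit depends on it.

A rule that is order preserving and commutes with the addition of constant vectors is nonexpansive in the maximum norm \cite{CT}. This covers averaging, random polling, coordinatewise medians, trimmed means, maxima, and their compositions. Averaging followed by local projections on closed convex sets is nonexpansive in the norm $\max_i\|x^i\|_2$. The limit in (A3) says only that the gossip works when it is not perturbed.

\section{Preliminaries}\label{prelim}

Fix $R,T>0$, and consider runs with $\|X_0\|\le R+1$ at times with $t(n)\le T+1$. For $p\in\cC$ we have $\|X_{n+1}-p\|\le\|X_n-p\|+a(n)K(1+\|X_n\|)$. By the Gronwall inequality these runs stay in a deterministic cube $Q$. They do not change if the first argument of $H$ is truncated coordinatewise to $Q$. After enlarging $K$ and $L$, we may and do assume that $H$ is so truncated and that $\|H\|\le K$. Statements about the rule $F^{[k]}$ will be needed only on one bounded set, and in case (R), $k$ is the integer for that set. Constants denoted by $C$ may change from line to line. They depend only on $R$, $T$ and the data in (A1)--(A5).

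For $p\in\cC$ and $n\le n'$, nonexpansiveness gives
\begin{equation}\label{fejer}
\|X_{n'}-p\|\le\|X_n-p\|+K(t(n')-t(n)).
\end{equation}
Taking $p$ nearest to $X_n$, we get
\begin{equation}\label{move}
D(X_{n'})\le D(X_n)+K(t(n')-t(n)),\qquad \|X_{n'}-X_n\|\le2D(X_n)+K(t(n')-t(n)).
\end{equation}
Comparison with the unperturbed gossip gives
\begin{equation}\label{pure}
\|X_{n+j}-F_{\xi_{n+j}}\circ\cdots\circ F_{\xi_{n+1}}(X_n)\|\le Kja(n).
\end{equation}
By (A2), two runs driven by the same noise satisfy
\begin{equation}\label{lip}
E_z\|X_n-X'_n\|\le e^{Lt(n)}\|X_0-X'_0\|.
\end{equation}
This also holds for the untruncated $H$ with the original $L$. Two runs with $X_n=X'_n=y$ that are driven by \emph{different} noise sequences satisfy
\begin{equation}\label{split}
\|X_{n+j}-X'_{n+j}\|\le2\chi D(y)+2Kja(n).
\end{equation}
This follows from \eqref{pure} in case (D) and from \eqref{fejer} in case (R).

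The convergence in (A3) is uniform on bounded sets, since the functions of $x$ involved are $1$-Lipschitz. Hence \eqref{move} and \eqref{pure} imply, for $X_0\in\cC$,
\begin{equation}\label{near}
\sup_z\max_{t(n)\le T+1}E_zD(X_n)\to0\quad\text{as }a(0)\to0.
\end{equation}

Finally, by (A1) there is an $m_0$ such that any two $m_0$-step transition laws can be coupled to agree with probability at least $\frac12$. Attempt such a coupling every $m_0$ steps. Two copies of $\{\xi_n\}$ with arbitrary initial laws then meet at a time $\zeta$ with $E\zeta\le\kappa:=2m_0$, and continue as a single copy of the chain. We call this \emph{the coupling}.

\begin{lemma}\label{attract}
(a) In case (R), let $b:=4Kka(0)$ and $\sigma:=\min\{n:D(X_n)\le b\}$. If $t(jk)\le T+1$, then
\[
P_z(\sigma>jk)\le(3/4)^jD(X_0)/b.
\]
The same bound holds, with the same $b$, for the run restarted at a stopping time.

(b) In either case, for each $\eta\in(0,1]$ there is a $c>0$ such that, if $a(0)$ is small enough and $1\le t(n)\le T$, then $P_z(D(X_n)>\eta)\le e^{-c/a(0)}$.
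\end{lemma}

\begin{proof}
(a) By (R) and \eqref{pure},
\begin{equation}\label{drift}
E[D(X_{n+k})\mid\cF_n]\le\tfrac12D(X_n)+Kka(n).
\end{equation}
The right side is at most $\frac34D(X_n)$ when $D(X_n)>b$. Hence
$bP_z(\sigma>jk)\le E_z[D(X_{jk});\sigma>jk]\le(3/4)^jD(X_0)$.

(b) Note that $n\ge1/a(0)$. In case (D) we have $D(X_n)\le D(F^j(X_{n-j}))+Kja(0)\le\eta$ for a large fixed $j$ and small $a(0)$. In case (R), \eqref{move} shows that $D(X_n)>\eta$ forces $D(X_i)>\eta/2\ge b$ during the preceding $\lfloor\eta/(2Ka(0))\rfloor$ steps. Now apply (a). The factor $1/b$ is absorbed in the exponential for small $a(0)$.
\end{proof}

The next lemma says that a long block of iterations is nearly deterministic. For a measurable $Z:\cZ\to\R^N$ with $\|Z\|\le K$, consider the `frozen' run
\begin{equation}\label{frozen}
Y_0=x,\qquad Y_{i+1}=F_{\xi_{i+1}}(Y_i)+aZ(\xi_{i+1}),
\end{equation}
and put $\Psi_m(a,x,Z):=E_\nu Y_m$. Nonexpansiveness gives
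\begin{equation}\label{psilip}
\|\Psi_m(a,x,Z)-\Psi_m(a,x',Z')\|\le\|x-x'\|+ma\|Z-Z'\|_{L^1(\nu)}.
\end{equation}

\begin{lemma}\label{block}
For $x\in Q$, $ma\le1$ and all $z$,
\[
E_z\|Y_m-\Psi_m(a,x,Z)\|\le Ca\sqrt m+2\chi D(x).
\]
\end{lemma}

\begin{proof}
Both $Y_m$ and $\Psi_m$ are nonexpansive in $x$. So in case (R) it suffices to treat the point of $\cC$ nearest to $x$, and we assume $x\in\cC$ in that case. Let $g_i(y,z)$ be the mean of $Y_m$ given $Y_i=y$ and $\xi_{i+1}=z$. Under the coupling, two runs from $y$ obey \eqref{split} until the chains meet, and their distance does not increase afterwards. Thus
\[
\|g_i(y,z)-g_i(y,z')\|\le2\chi D(y)+2K\kappa a .
\]
It follows that $\|E_zY_m-E_\nu Y_m\|\le2K\kappa a$. It also follows that the martingale $E_z[Y_m|\cF_i]$ has increments
\[
g_i(Y_i,\xi_{i+1})-E[g_i(Y_i,\xi_{i+1})\mid\cF_i]
\]
of norm at most $2\chi D(Y_i)+2K\kappa a$.

In case (R), $D(F^{[k]}(y))\le D(y)$, so $E_zD(F^{[k]}(y))^2\le\frac12D(y)^2$. By \eqref{pure},
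\[
\|D(Y_{i+k})\|_{L^2}\le2^{-1/2}\|D(Y_i)\|_{L^2}+Kka.
\]
Since $D(Y_i)\le Kka$ for $i<k$, we get $\|D(Y_i)\|_{L^2}\le4Kka$ for all $i\le m$. In both cases, therefore, the $m$ increments have $L^2$ norm at most $Ca$. They are orthogonal for the Euclidean inner product, and all norms on $\R^N$ are equivalent. The claim follows.
\end{proof}

Tameness enters through the following deterministic product formula. The double induction in its proof is that of Kobayashi \cite{Kob}. The use of bounded variation to follow a changing parameter goes back to \cite{MN}.

\begin{lemma}\label{product}
Let $(s,y)\mapsto G_s(y)$ be a tame map from $(0,1]\times\R^N$ to $\R^N$, and let $\omega>0$ and $x\in\R^N$. Suppose that $G_s$ is $(1+\omega s)$-Lipschitz and that $\|G_s(x)-x\|\le Ks$ for all $s$. Then there is a curve $\gamma:[0,\infty)\to\R^N$ with $\gamma(0)=x$, right differentiable at $0$, such that
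\[
G_{s_{j-1}}\circ\cdots\circ G_{s_0}(x)\to\gamma(t)\quad\text{as }s_0\to0\text{ and }\sum_{i<j}s_i\to t,
\]
uniformly over positive non-increasing sequences $\{s_i\}$.
\end{lemma}

\begin{proof}
Write $u_j$ for the composition above and $r_j:=\sum_{i<j}s_i$. Since $\|u_{j+1}-x\|\le(1+\omega s_j)\|u_j-x\|+Ks_j$,
\begin{equation}\label{bd1}
\|u_j-x\|\le Kr_je^{\omega r_j}.
\end{equation}
This settles $t=0$. Fix $t>0$ and an integer $n\ge2\omega t$, and put $\lambda:=t/n$. By the contraction principle, the equation
\[
(s+\lambda)w=sy+\lambda G_s(w)
\]
has a unique solution $w=J_s(y)$, and $J_s$ is $(1-\lambda\omega)^{-1}$-Lipschitz. Since $x=J_s(x-\lambda(G_s(x)-x)/s)$, we have $\|J_s(x)-x\|\le\lambda K/(1-\lambda\omega)$. So the iterates $y_l(s):=J_s^l(x)$, $0\le l\le n$, satisfy
\begin{equation}\label{bd2}
\|y_l(s)-x\|\le K'l\lambda,\qquad K':=Ke^{2\omega t}.
\end{equation}
Each coordinate of $y_l(\cdot)$ is tame and bounded. It is therefore monotone near $0$ and has a limit there. Put
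\[
\gamma_n(t):=\lim_{s\downarrow0}y_n(s),\qquad \eta_j:=\max_{l\le n}\|y_l(s_{j+1})-y_l(s_j)\|.
\]
Because $\{s_j\}$ is monotone, $\sum_j\eta_j\to0$ as $s_0\to0$, uniformly over the sequences.

Let $s_0\le\lambda$, $\beta_j:=s_j/(s_j+\lambda)\le\frac12$ and $\phi_{j,l}:=\|u_j-y_l(s_j)\|$. For $l\ge1$ we have $y_l(s_j)=\beta_jy_{l-1}(s_j)+(1-\beta_j)G_{s_j}(y_l(s_j))$. Subtracting this from $u_{j+1}=G_{s_j}(u_j)$ gives
\begin{equation}\label{rec}
\phi_{j+1,l}\le(1-\beta_j)(1+\omega s_j)\phi_{j,l}+\beta_j\phi_{j+1,l-1}+2\eta_j.
\end{equation}
Let $q_{j,l}:=(r_j-l\lambda)^2+l\lambda^2+\sum_{i<j}s_i^2$. With $\Delta:=r_{j+1}-l\lambda$,
\[
q_{j,l}=q_{j+1,l}-2\Delta s_j,\qquad q_{j+1,l-1}=q_{j+1,l}+2\Delta\lambda,
\]
so that $(1-\beta_j)q_{j,l}+\beta_jq_{j+1,l-1}=q_{j+1,l}$. We claim that
\[
\phi_{j,l}\le e^{\omega r_j}\Big(K'\sqrt{q_{j,l}}+4\sum_{i<j}\eta_i\Big).
\]
For $l=0$ and for $j=0$ this follows from \eqref{bd1} and \eqref{bd2}. The general case follows by induction on $j+l$, using \eqref{rec}, the concavity of the square root, and $4\beta_j+2\le4$.

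Take $l=n$, and let $s_0\to0$ and $r_j\to t$. Then $q_{j,n}\to t^2/n$, and
\[
\limsup\|u_j-\gamma_n(t)\|\le Ke^{3\omega t}\,t/\sqrt n .
\]
Since $u_j$ does not depend on $n$, the points $\gamma_n(t)$ form a Cauchy sequence. Its limit $\gamma(t)$ satisfies $u_j\to\gamma(t)$ and $\|\gamma(t)-\gamma_n(t)\|\le Ke^{3\omega t}t/\sqrt n$.

For fixed $n\ge2\omega$, the function $t\mapsto(\gamma_n(t)-x)/t$ on $(0,1]$ is tame, and it is bounded by \eqref{bd2}. So it has a limit at $0$. These functions converge uniformly to $(\gamma(t)-x)/t$, which therefore has a limit at $0$ as well.
\end{proof}

\begin{lemma}\label{key}
For each $x\in\cC$ there is a curve $\Phi_t(x)$, $t\ge0$, with $\Phi_0(x)=x$ and with a right derivative $v(x)$ at $t=0$, such that for $X_0=x$,
\[
E_z\|X_n-\Phi_t(x)\|\to0\quad\text{as }a(0)\to0\text{ and }t(n)\to t.
\]
The convergence is uniform in $z$ and in the stepsize sequence.
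\end{lemma}

\begin{proof}
Take $R\ge\|x\|$, $t\le T$ and $\varepsilon>0$. We first discretize the update. The map $y\mapsto H(y,\cdot)$ is $L$-Lipschitz into $L^1(\nu)$. Lay a grid of mesh $\theta$ on $Q$. At each grid point $g$, choose a finitely valued function $Z_g$, bounded by $K$, within $\theta$ of $H(g,\cdot)$ in $L^1(\nu)$. Interpolate multilinearly and compose with the truncation to $Q$. This gives
\[
\tilde H(y,z)=\sum_gw_g(y)Z_g(z),
\]
where the weights $w_g\ge0$ are semi-algebraic and sum to one. Neighboring $Z_g$ differ by at most $C\theta$ in $L^1(\nu)$. So $y\mapsto\tilde H(y,\cdot)$ is Lipschitz into $L^1(\nu)$ with a constant $\omega$ that does not depend on $\theta$. Fix $\theta$ so small that $\|H(y,\cdot)-\tilde H(y,\cdot)\|_{L^1(\nu)}\le\varepsilon$ for all $y$.

For a block length $m$, which is a multiple of $k$ in case (R), define
\[
G_s(y):=\Psi_m\big(s/m,\,y,\,\tilde H(y,\cdot)\big).
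\]
Partition $\cZ$ into finitely many sets on which $F_z$ and all the $Z_g$ are constant. The expectation defining $G_s(y)$ is then a finite convex combination, with constant coefficients, of compositions of tame maps. Hence it is tame in $(s,y)$. By \eqref{psilip}, $G_s$ is $(1+\omega s)$-Lipschitz, and by \eqref{fejer}, $\|G_s(x)-x\|\le Ks$. So Lemma \ref{product} applies.

We now compare the iterates with products of the $G_s$. Let $s_j:=ma(jm)$ and $D_j:=E_zD(X_{jm})$, with $ma(0)\le1$. Start the run \eqref{frozen} at time $jm$ from $X_{jm}$, with $a=a(jm)$, $Z=\tilde H(X_{jm},\cdot)$ and the same noise as \eqref{alg}. By nonexpansiveness, the discrepancies of the $m$ steps add up, so
\[
E_z\|X_{(j+1)m}-Y_m\|\le K(s_j-s_{j+1})+Ls_j(2D_j+Ks_j)+s_j(\varepsilon+2K\kappa/m).
\]
The first term comes from freezing the stepsize. The second comes from freezing the first argument of $H$, by (A2) and \eqref{move}. The third comes from replacing $H$ by $\tilde H$, using the coupling with a stationary chain. Lemma \ref{block} now gives
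\begin{equation}\label{oneblock}
E_z\|X_{(j+1)m}-G_{s_j}(X_{jm})\|\le s_j\Big(\varepsilon+\frac C{\sqrt m}\Big)+2\chi D_j+K(s_j-s_{j+1})+Ls_j(2D_j+Ks_j).
\end{equation}

Let $J:=\lfloor n/m\rfloor$, and let $a(0)\to0$ and $t(n)\to t$ with $m$ fixed. Monotonicity of the stepsizes gives $|\sum_{j<J}s_j-t(n)|\le ma(0)\to0$. The last two terms of \eqref{oneblock} sum over $j<J$ to $o(1)$, by telescoping and \eqref{near}. In case (R), iterating \eqref{drift} gives $D_{j+1}\le\frac12D_j+2Kks_j/m$. Since $D_0=0$, this implies
\[
\sum_{j<J}D_j\le\frac{4Kk}m\sum_{j<J}s_j.
\]
Thus the errors \eqref{oneblock} sum to at most $t(\varepsilon+C/\sqrt m)+o(1)$.

Fix $m$ with $C/\sqrt m\le\varepsilon$, and let $\gamma^\varepsilon$ be the curve given by Lemma \ref{product}. The later maps $G_{s_j}$ amplify each error by a factor of at most $e^{\omega t}+o(1)$. Also, $E_z\|X_n-X_{Jm}\|\to0$ by \eqref{move} and \eqref{near}. Therefore
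\begin{equation}\label{approx}
\limsup E_z\|X_n-\gamma^\varepsilon(t)\|\le2\varepsilon te^{\omega t}.
\end{equation}
The iterates do not depend on $\varepsilon$, so $\|\gamma^\varepsilon(t)-\gamma^{\varepsilon'}(t)\|\le2(\varepsilon+\varepsilon')te^{\omega t}$. Let $\Phi_t(x):=\lim_{\varepsilon\to0}\gamma^\varepsilon(t)$. The asserted convergence follows from \eqref{approx}. It shows in particular that $\Phi_t(x)$ does not depend on $R$ and $T$. Finally, $(\gamma^\varepsilon(t)-x)/t\to(\Phi_t(x)-x)/t$ uniformly on $(0,T]$, so the latter has a limit at $0$.
\end{proof}

We can now state the main result and its consequence for trapping. Both assume (A1)--(A5) and refer to the original, untruncated $H$.

\begin{theorem}\label{main}
(a) For each $x\in\cC$, $t\mapsto\Phi_t(x)$ is the only locally absolutely continuous curve in $\cC$ that starts at $x$ and satisfies, almost everywhere,
\begin{equation}\label{ode}
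\dot x(t)=v(x(t)).
\end{equation}
It satisfies \eqref{ode} at every $t$ in the sense of right derivatives. The maps $\Phi_t$ form a semiflow on $\cC$, and $\|\Phi_t(x)-\Phi_t(y)\|\le e^{Lt}\|x-y\|$.

(b) For all $R,T>0$ there is a $c>0$ with the following property. For each $\delta\in(0,1]$ there is an $a^*>0$ such that, if $a(0)\le a^*$, $x\in\cC$, $\|x\|\le R$ and $\|X_0-x\|\le c\delta$, then for all $z$,
\[
P_z\Big(\max_{t(n)\le T}\|X_n-\Phi_{t(n)}(x)\|>\delta\Big)\le e^{-c\delta^2/a(0)}.
\]
\end{theorem}

By an \emph{attractor} we mean a compact invariant set $A\subset\cC$ such that $\dist(\Phi_t(x),A)\to0$ uniformly for $x$ in a neighborhood of $A$ in $\cC$.

\begin{theorem}\label{trap}
(a) Let $A$ be an attractor, $B$ a compact subset of its domain of attraction, and $\epsilon>0$. There are $\eta,\tau,c,a^*>0$ such that if $a(n_0)\le a^*$, then on the event $\{\dist(X_{n_0},B)\le\eta\}$,
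\[
P\Big(\dist(X_n,A)\le\epsilon\ \text{ whenever }t(n)\ge t(n_0)+\tau\ \Big|\ \cF_{n_0}\Big)\ \ge\ 1-2\sum_{n\ge n_0}e^{-c/a(n)}.
\]

(b) Suppose $\sum_ne^{-c/a(n)}<\infty$ for every $c>0$, as is the case if $\sum_na(n)^2<\infty$. Then, a.s.\ on $\{\sup_n\|X_n\|<\infty\}$, the limit set of $\{X_n\}$ is an internally chain transitive invariant set of \eqref{ode}. For small $\epsilon$, $\dist(X_n,A)\to0$ a.s.\ on the trapping event in (a).
\end{theorem}

The proofs are given in the next section. Part (a) does not assume that the iterates are bounded.

\section{Proof of the main result}

\begin{proof}[Proof of Theorem \ref{main}(a)]
Pass to the limit in \eqref{near}, \eqref{lip} and \eqref{fejer} by Lemma \ref{key}. We find that $\Phi_t(x)\in\cC$, that $\Phi_t$ is $e^{Lt}$-Lipschitz, and that $\|\Phi_t(x)-x\|\le Kt$ locally. Next take a constant stepsize $a$ and $X_0=x$. At time $\lfloor t/a\rfloor$, start a second run from $\Phi_t(x)$ with the same noise. By \eqref{lip} and the uniformity in $z$ in Lemma \ref{key}, letting $a\to0$ gives $\Phi_{t+s}(x)=\Phi_s(\Phi_t(x))$. So $\Phi$ is a semiflow, locally Lipschitz in $(t,x)$, and its right derivative at time $t$ is $v(\Phi_t(x))$.

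For uniqueness we use the comparison argument of \cite{Bressan}. Let $y(\cdot)$ be any solution. The curve $s\mapsto\Phi_{t-s}(y(s))$ is absolutely continuous on $[0,t]$. For almost every $s$, as $r\downarrow0$,
\[
\|\Phi_{t-s-r}(y(s+r))-\Phi_{t-s}(y(s))\|\le e^{Lt}\|y(s+r)-\Phi_r(y(s))\|=o(r).
\]
Hence this curve is constant, and $y(t)=\Phi_t(y(0))$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(b)]
We use the truncation of Section \ref{prelim} and write $\bar a:=a(0)$. The phrase `for small $\bar a$' allows dependence on $\delta$. The constants $c_i$ below do not depend on $\delta$.

Fix $n^*$ with $t(n^*)\le T$, and let $f:=\|X_{n^*}-\Phi_{t(n^*)}(x)\|$. By Lemma \ref{key} and \eqref{lip},
\begin{equation}\label{meanf}
E_zf\le e^{LT}\|X_0-x\|+o(1)\quad\text{as }\bar a\to0.
\end{equation}
The term $o(1)$ is uniform in $x$ and $n^*$. Indeed, along any sequence we may assume that $x$ and $t(n^*)$ converge, and then use \eqref{lip} and the continuity of $\Phi$.

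Let $V_n(y,z)$ be the mean of $f$ for the run restarted from $X_n=y$, $\xi_n=z$. Then
\begin{equation}\label{Vlip}
|V_n(y,z)-V_n(y',z)|\le e^{LT}\|y-y'\|,\qquad
|V_n(y,z)-V_n(y,z')|\le e^{LT}\big(2\chi D(y)+2K\kappa a(n)\big).
\end{equation}
The first bound is \eqref{lip}. For the second, use the coupling, apply \eqref{split} up to the meeting time (or up to $n^*$, if that is earlier), and then apply the first bound.

\emph{Case (D).} Given $\cF_n$, the point $X_{n+1}$ lies within $Ka(n)$ of $F(X_n)$. By \eqref{Vlip}, the martingale $V_n(X_n,\xi_n)$ has increments bounded by $Ca(n)$. Since $\sum_{n<n^*}a(n)^2\le T\bar a$, the Azuma--Hoeffding inequality gives
\begin{equation}\label{azuma}
P_z(f>E_zf+\delta/4)\le e^{-c_1\delta^2/\bar a}.
\end{equation}

\emph{Case (R).} Here the increments need not be $O(\bar a)$, so we sample the martingale when the iterate is close to $\cC$. Let $b$ be as in Lemma \ref{attract}. Define
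\[
\sigma_0:=n^*\wedge\min\{n:D(X_n)\le b\},\qquad
\sigma_{j+1}:=n^*\wedge\min\{n:t(n)\ge t(\sigma_j)+\bar a,\ D(X_n)\le b\}.
\]
Put $U_j:=E_z[f|\cF_{\sigma_j}]$ and $\Theta_j:=(t(\sigma_{j+1})-t(\sigma_j))/\bar a$. Then $U_J=f$ for $J=\lceil T/\bar a\rceil$. On $\{\sigma_j<n^*\}$, the first $n$ with $t(n)\ge t(\sigma_j)+\bar a$ has $t(n)\le t(\sigma_j)+2\bar a$, and hence $D(X_n)\le2b$. So Lemma \ref{attract}(a) gives
\begin{equation}\label{tail}
P(\Theta_j>2+ik\mid\cF_{\sigma_j})\le2(3/4)^i,\qquad i\ge0.
\end{equation}

Let $n<n'\le n^*$, let $p\in\cC$ be nearest to $X_n$, and fix $z_0\in\cZ$. By \eqref{fejer} and \eqref{Vlip}, every possible value of $V_{n'}(X_{n'},\xi_{n'})$ given $\cF_n$ is within
\[
e^{LT}\big(D(X_n)+K(t(n')-t(n))+2K\kappa\bar a\big)
\]
of $V_{n'}(p,z_0)$. The same is true of their conditional mean $V_n(X_n,\xi_n)$. Therefore
\begin{equation}\label{incr}
|U_{j+1}-U_j|\le C\bar a(1+\Theta_j),\qquad |U_0-E_zf|\le C\big(\|X_0-x\|+t(\sigma_0)+\bar a\big).
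\end{equation}
By \eqref{tail}, the martingale differences $W_j:=(U_{j+1}-U_j)/\bar a$ have a uniformly bounded conditional exponential moment. Using $e^w\le1+w+w^2e^{|w|}$, we get $E[e^{\lambda W_j}|\cF_{\sigma_j}]\le e^{C\lambda^2}$ for $0\le\lambda\le\lambda_0$, where $\lambda_0>0$ is a constant. Taking $\lambda$ to be a small multiple of $\delta$ gives
\[
P_z(f>U_0+\delta/4)\le\exp\Big(-\frac{\lambda\delta}{4\bar a}+CJ\lambda^2\Big)\le e^{-c_2\delta^2/\bar a}.
\]
By \eqref{meanf} and \eqref{incr}, there is a $c_3\in(0,1]$ such that $U_0\le\delta/4$ whenever $\|X_0-x\|\le c_3\delta$, $t(\sigma_0)\le c_3\delta$ and $\bar a$ is small. The event $t(\sigma_0)>c_3\delta$ forces $\sigma_0>c_3\delta/\bar a$. By Lemma \ref{attract}(a), its probability is at most $e^{-c_4\delta/\bar a}$ for small $\bar a$.

These estimates, together with \eqref{meanf} and \eqref{azuma} in case (D), show that in both cases there is a $c\in(0,1]$ with
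\[
P_z(f>\delta/2)\le2e^{-2c\delta^2/\bar a}
\]
whenever $\|X_0-x\|\le c\delta$ and $\bar a$ is small.

Finally, split $[0,T]$ into $\lceil4KT/\delta\rceil$ intervals of length at most $\delta/(4K)$. In each interval that contains some $t(n)$, let $n^*$ be the first such $n$. Apply \eqref{fejer} with $p=\Phi_{t(n^*)}(x)$. Since the trajectory is $K$-Lipschitz, $\|X_n-\Phi_{t(n)}(x)\|\le f+\delta/2$ throughout that interval. A union bound completes the proof, the number of intervals being absorbed in the exponential for small $\bar a$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{trap}]
(a) Decrease $\epsilon\le1$ until $A^\epsilon:=\{x\in\cC:\dist(x,A)\le\epsilon\}$ lies in the domain of attraction, and enlarge $B$ to contain $A^\epsilon$. By compactness there is a $\tau\ge1$ with $\dist(\Phi_t(x),A)\le\epsilon/2$ for all $x\in B$ and $t\ge\tau$. Apply Theorem \ref{main}(b) with $T=2\tau+2$, $\delta=\epsilon/4$ and $R=\max_{x\in B}\|x\|$, and put $\eta:=c\delta\le\delta$. Let $n_{j+1}$ be the first $n$ with $t(n)\ge t(n_j)+\tau$.

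Suppose $\dist(X_{n_j},B)\le\eta$, and restart the run at $n_j$. Use Theorem \ref{main}(b) and Lemma \ref{attract}(b), decreasing $c$ in the exponent as needed. Outside an event of conditional probability at most $2e^{-c/a(n_j)}$, we obtain
\[
\dist(X_n,A)\le3\epsilon/4\ \text{ for }n_{j+1}\le n\le n_{j+2},\qquad D(X_{n_{j+1}})\le\eta .
\]
A point of $\cC$ nearest to $X_{n_{j+1}}$ then lies in $A^\epsilon\subset B$, so $\dist(X_{n_{j+1}},B)\le\eta$. Summing over the first $j$ at which the estimates fail proves (a).

(b) The function $D$ does not increase along the unperturbed gossip. So by (A3) there is a realization of the noise for which $D(F^{[j]}(x))\to0$ for all rational $x$, and hence for all $x$. By \eqref{move} with $K=0$, these orbits are Cauchy. Their limits define a nonexpansive retraction $\Pi:\R^N\to\cC$, and $\|x-\Pi x\|\le2D(x)$.

Define $n_j$ as above with $\tau=1$. Lemma \ref{attract}(b) and the Borel--Cantelli lemma give $D(X_{n_j})\to0$ a.s.\ on $\{\sup_n\|X_n\|<\infty\}$. On this event, Theorem \ref{main}(b) and the Borel--Cantelli lemma then give, a.s.\ for every $T$,
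\[
\max_{0\le t(n)-t(n_j)\le T}\|X_n-\Phi_{t(n)-t(n_j)}(\Pi X_{n_j})\|\to0 .
\]
Let $\bar X$ be the piecewise linear interpolation with $\bar X(t(n))=X_n$. By the Lipschitz and semiflow properties of $\Phi$, the curve $\Pi\bar X(\cdot)$ is a bounded asymptotic pseudotrajectory of $\Phi$. It has the same limit set as $\{X_n\}$, and Bena\"im's theorem (see the Appendix) applies. On the trapping event the limit set is a compact invariant subset of $A^\epsilon$. Since $A^\epsilon$ is attracted uniformly, the limit set lies in $A$.
\end{proof}

\section{The limiting vector field}

The next result identifies $v$ for two large classes of rules. Part (a) expresses it as a long run average that can be simulated. Part (b) uses the gradient of the norm in the manner familiar from fixed point theory in smooth spaces \cite{Reich}.

\begin{theorem}\label{field}
(a) Assume (A1)--(A3), and let every $F_z$ be piecewise affine with finitely many pieces. Then (A4) and (R) hold. Moreover, for $x\in\cC$,
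\begin{equation}\label{formula}
v(x)=\lim_{n\to\infty}\frac{Y_n}n\ \text{ in }L^1,\quad\text{where }\ Y_0=0,\quad Y_{n+1}=F'_{\xi_{n+1}}(x;Y_n)+H(x,\xi_{n+1}),
\end{equation}
and $F'_z(x;\cdot)$ is the one-sided directional derivative.

(b) If the norm is differentiable away from $0$, then any two schemes satisfying (A1)--(A5) with the same $\cC$ and $h$ have the same ODE. For the Euclidean norm it is the projected system $\dot x\in h(x)-N_{\cC}(x)$, where $N_{\cC}$ is the normal cone.

(c) For every other norm there is a piecewise linear rule for which the ODE changes when zero mean i.i.d.\ noise is added.
\end{theorem}

\begin{proof}
(a) Piecewise affine maps are semi-algebraic, which gives (A4). Choose finitely many affine functions $\ell_i$, and call a \emph{cell} a maximal set on which all their signs in $\{-,0,+\}$ are constant. We can choose them so that each $F_z$ is affine on each cell and $\cC$ is a union of cells.

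If (R) fails, there are bounded $x_k$ and states $z_k$ with $E_{z_k}D(F^{[k]}(x_k))>d_k/2$, where $d_k:=D(x_k)>0$. The uniform convergence in (A3) forces $d_k\to0$. Let $p_k\in\cC$ be nearest to $x_k$. Along a subsequence, the $p_k$ converge and lie in one cell, and $|\ell_i(p_k)|/d_k$ is bounded for $i$ in a set $I$ and tends to infinity for $i\notin I$. The affine space $\{\ell_i=0,\ i\in I\}$ contains $\lim p_k$. The orthogonal projection $q_k$ of $p_k$ on it satisfies $\|q_k-x_k\|\le\beta d_k$ for a constant $\beta$. For large $k$, the $q_k$ lie in one cell $\Sigma$ and in the closure of the cell of the $p_k$. So $\Sigma\subset\cC$.

Fix $q\in\Sigma$ and $r>0$ such that no $\ell_i$ with $i\notin I$ vanishes within distance $2\beta r$ of $q$. For large $k$, the map $S_k(y):=q+(r/d_k)(y-q_k)$ preserves all the signs on the ball of radius $2\beta d_k$ about $q_k$. On that ball it therefore preserves membership of $\cC$. It also commutes there with each $F_z$, because $F_z$ fixes $q_k$ and $q$ and is affine on a closed cell containing $y$, $S_k(y)$, $q_k$ and $q$. The ball of half that radius is invariant under each $F_z$, and on it $S_k$ multiplies $D$ by $r/d_k$. Hence $E_{z_k}D(F^{[k]}(S_kx_k))>r/2$. The points $S_kx_k$ are bounded, so this contradicts (A3). Thus (R) holds.

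For \eqref{formula}, note that $F_z(x+y)=x+F'_z(x;y)$ for small $y$. Take $X_0=x$ and the constant stepsize $a=t/n$, with $t$ small. By positive homogeneity and \eqref{fejer}, $x+aY_i$, $i\le n$, is the frozen run with $Z=H(x,\cdot)$. Since $\|X_i-x\|\le Kt$, we get $E_z\|X_n-x-aY_n\|\le LKt^2$. By Lemma \ref{key},
\[
\limsup_nE_z\|Y_n/n-(\Phi_t(x)-x)/t\|\le LKt.
\]
Now let $t\downarrow0$.

(b) The function $\psi:=\frac12\|\cdot\|^2$ is convex and $C^1$. Let $x,p\in\cC$, $X_0=x$ and $a=t/n$. Convexity and nonexpansiveness give
\[
\psi(X_{i+1}-p)\le\psi(X_i-p)+a\langle\nabla\psi(X_{i+1}-p),H(X_i,\xi_{i+1})\rangle .
\]
All the $X_i$, $i\le n$, are within $Kt$ of $x$. Sum over $i<n$, take $E_\nu$, and let $n\to\infty$. This yields $\psi(\Phi_t(x)-p)-\psi(x-p)\le t\langle\nabla\psi(x-p),h(x)\rangle+o(t)$. Hence
\begin{equation}\label{vi}
\langle\nabla\psi(x-p),v(x)-h(x)\rangle\le0\qquad\text{for all }x,p\in\cC .
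\end{equation}
Let $x(t)$ and $y(t)$ be trajectories of the two ODEs. Apply \eqref{vi} to each, with $p$ equal to the other. Almost everywhere,
\[
\tfrac d{dt}\psi(x-y)\le\langle\nabla\psi(x-y),h(x)-h(y)\rangle\le2L\psi(x-y).
\]
So the two semiflows agree. In the Euclidean case $\cC$ is convex, and \eqref{vi} says that $h(x)-v(x)\in N_{\cC}(x)$.

(c) There are a unit vector $e$ and distinct linear functionals $\ell_1,\ell_2$ of dual norm one with $\ell_1(e)=\ell_2(e)=1$. Then $F(x):=\max(\ell_1(x),\ell_2(x))\,e$ is a nonexpansive retraction onto $\R e$. For $H=0$ we have $v=0$. Choose $u$ with $\ell_1(u)\ne\ell_2(u)$, and let $H=\pm u$ with independent fair signs. Then \eqref{formula} gives $v=\frac12|\ell_1(u)-\ell_2(u)|\,e\ne0$.
\end{proof}

The noise can even reverse stability. Let three scalar agents each take the median of all three iterates. Let $H^i(x,\xi)=-x^i-27x^i(\xi^i-\frac13)$, with independent Bernoulli$(\frac13)$ variables $\xi^i$. Every agent has mean field $-x^i$, so linear gossip would give $\dot y=-y$ for the consensus value $y$. But $E\med(\xi^1,\xi^2,\xi^3)=7/27$, and \eqref{formula} gives $\dot y=y$.

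\section{Sharpness of the assumptions}\label{sharp}

We show that Theorem \ref{main} fails if any one of tameness, nonexpansiveness and (A5) is removed. In each example all the other assumptions hold, $X_0=0$, the stepsize is a small constant $a$, and $n=\lfloor1/a\rfloor$. The conclusion of the theorem would force the bounded variable $X_n$ to converge in probability to a deterministic limit as $a\to0$. The oscillations in the first and third examples are in the spirit of those found for stochastic games in \cite{Vigeral} and \cite{Ziliotto}.

\smallskip
\noindent\emph{Without tameness.} Let $g(s):=s(2+\sin\log|s|)/4$, with $g(0):=0$, and let $F(x^1,x^2):=(x^2+g(x^1-x^2))(1,1)$. Since $0<g'<1$, this rule is nonexpansive in the maximum norm. It reaches consensus in one step. For $H=(1,0)$ we get $X_n=(n-1)g(a)(1,1)+(a,0)$, which has no limit.

\smallskip
\noindent\emph{Without nonexpansiveness.} The map $F(x,y):=(x+\med(-|y|,x,|y|),\,0)$ is a piecewise linear retraction onto the first axis. Let $H=(\xi,1)$, with independent fair signs $\xi_i$. For $i\ge1$, induction gives $X_i=(x_i,a)$, $\xi_1x_i\ge a$ and $x_{i+1}=x_i+a\xi_1+a\xi_{i+1}$. So $X_n\to(\xi_1,0)$, which is random.

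\smallskip
\noindent\emph{Without (A5).} A deterministic rule may converge slowly, but a random one in general may not, even if it is a semi-algebraic consensus rule. Let $\theta:=1/100$, and let $\xi_i\in\{0,1\}$ be i.i.d.\ with $P(\xi_i=1)=\theta^2$. For $p=2,4$, let $\varphi_p$ be the odd function equal to $\min(s,\frac12)^p$ for $s\ge0$. Take four scalar agents, $H=(0,1,1,2)$, and
\begin{align*}
F_z^1(x)&=x^1+\varphi_2(x^2-x^1), & F_z^2(x)&=\min(x^2,x^3), & F_z^4(x)&=x^4-\varphi_4(x^4-x^1),\\
F_0^3(x)&=x^4, & F_1^3(x)&=x^1+\theta(x^3-x^1).
\end{align*}
Both maps are semi-algebraic, are order preserving, and commute with the addition of constants. Their common fixed points are the consensus states. Along any unperturbed orbit $x^2$ decreases to a limit, and then $x^1$, $x^4$ and $x^3$ in turn converge to that limit. So (A1)--(A4) hold.

Let $e_i,y_i,r_i$ be the differences between $X^2_i,X^3_i,X^4_i$ and $X^1_i$, and put $w_i:=a-e_i^2$. Induction shows that $0\le e_i\le\sqrt a$, $0\le r_i\le(2a)^{1/4}$, $0\le y_i\le2a^{1/4}$, and
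\[
e_{i+1}=\min(e_i,y_i)+w_i,\qquad r_{i+1}=r_i-r_i^4+a+w_i,\qquad
y_{i+1}=w_i+\begin{cases}r_i,&\xi_{i+1}=0,\\ \theta y_i,&\xi_{i+1}=1.\end{cases}
\]
In particular, $0\le w_i\le a$, and $r_i\ge\frac12a^{1/4}$ for $i\ge a^{-3/4}$. Since $X^1_n=na-\sum_{i<n}w_i$, it suffices to show that $\Lambda(a):=E\sum_{i<n}w_i$ has no limit.

First let $a^{1/4}=\theta^j/2$ with $j\to\infty$, and put $i_0:=\lceil a^{-3/4}\rceil+j+1$. For $i\ge i_0$ we have $y_i\ge\frac12\theta^ja^{1/4}=\sqrt a\ge e_i$, unless $\xi_{i-j}=\cdots=\xi_i=1$. That event has probability $\theta^{2j+2}=4\theta^2\sqrt a$. Summing $w_i=e_{i+1}-e_i+(e_i-y_i)^+$ over $i\ge i_0$ gives
\[
\Lambda(a)\le ai_0+\sqrt a+4\theta^2an\ \longrightarrow\ 4\theta^2=1/2500 .
\]

Next let $a^{1/4}=8\theta^j$ with $j\to\infty$, and put $W:=\lfloor a^{-1/2}/4\rfloor$. Suppose the pattern `a zero followed by $j$ ones' ends at time $i$. Then $y_i\le2\theta^ja^{1/4}+2a=\sqrt a/4+2a$. Hence $e_l\le\sqrt a/2+2a$, and so $w_l\ge a/2$, for $i<l\le i+W$. The expected number $\mu$ of such patterns ending in $W$ consecutive times after time $j$ tends to $(1-\theta^2)/256$. Two occurrences are either incompatible or independent. By the Bonferroni inequality, at least one occurs with probability at least $\mu-\mu^2/2$, which exceeds $1/300$ for large $j$. Thus $Ew_l\ge a/600$ for $l>W+j+1$, and $\liminf\Lambda(a)\ge1/600$ along this sequence. So $\Lambda(a)$ has no limit.

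\section{Future directions}

The threshold $a^*$ in Theorem \ref{main} comes from the monotonicity of tame functions, and our proof does not make it explicit. For piecewise affine rules it would be useful to have a rate of convergence in \eqref{formula} that is uniform in the law of the noise.

We have assumed that the law of $\{\xi_n\}$ does not depend on the iterates. If the polling probabilities are modulated by the iterates, two runs can no longer be driven by the same gossip maps, and \eqref{lip} needs a substitute. It would also be of interest to find a condition that includes both nonexpansiveness and the differentiability hypothesis of \cite{MB}. The second example of Section \ref{sharp} shows that a uniform Lipschitz bound on the iterates of the rule is not enough.

\medskip
\noindent\textbf{APPENDIX}
\medskip

\noindent\emph{Tame maps} (see \cite{vdDM}, or Section 2 of \cite{BGV}). An o-minimal structure is a sequence of Boolean algebras of subsets of $\R^n$, $n\ge1$. It contains the semi-algebraic sets and is closed under products and coordinate projections, and its members in $\R$ are the finite unions of points and intervals. A map is definable, or tame, if its graph belongs to the structure. The semi-algebraic sets form such a structure, and there is one that also contains the graph of $\exp$. We use two standard facts.
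\begin{enumerate}
\item A set described by a first order formula in tame sets is tame. In particular, the following are tame: linear combinations and compositions of tame maps, the unique solution of a tame equation as a function of its parameters, and the limit of a tame map in one of its real arguments.
\item A tame function $(0,1]\to\R$ is monotone on some interval $(0,s^*)$.
\end{enumerate}

\noindent\emph{Limit sets.} Let $\Phi$ be a continuous semiflow on a metric space. A continuous curve $y(\cdot)$ is an asymptotic pseudotrajectory if, for every $T$, $\sup_{0\le s\le T}\dist(y(t+s),\Phi_s(y(t)))\to0$ as $t\to\infty$.

\begin{theorem}[\cite{Benaim}, Theorem 5.7]
The limit set $\mathcal L$ of an asymptotic pseudotrajectory with relatively compact range is internally chain transitive. In particular, it is compact and $\Phi_t(\mathcal L)=\mathcal L$ for all $t\ge0$.
\end{theorem}

\begin{thebibliography}{99}

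\bibitem{TBA} J. N. Tsitsiklis, D. P. Bertsekas and M. Athans, ``Distributed asynchronous deterministic and stochastic gradient optimization algorithms,'' \emph{IEEE Trans. Automat. Control}, vol. 31, 1986.

\bibitem{Borkar} V. S. Borkar, \emph{Stochastic Approximation: A Dynamical Systems Viewpoint}, 2nd ed., Hindustan Book Agency, 2022.

\bibitem{DB} H. Dolhare and V. Borkar, ``A concentration bound for distributed stochastic approximation,'' arXiv:2210.04253, 2022.

\bibitem{MB} A. S. Mathkar and V. S. Borkar, ``Nonlinear gossip,'' \emph{SIAM J. Control Optim.}, vol. 54, 2016.

\bibitem{SB} S. M. Shah and V. S. Borkar, ``Distributed stochastic approximation with local projections,'' \emph{SIAM J. Optim.}, vol. 28, 2018.

\bibitem{BFH} P. Bianchi, G. Fort and W. Hachem, ``Performance of a distributed stochastic approximation algorithm,'' \emph{IEEE Trans. Inform. Theory}, vol. 59, 2013.

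\bibitem{BJ} P. Bianchi and J. Jakubowicz, ``Convergence of a multi-agent projected stochastic gradient algorithm for non-convex optimization,'' \emph{IEEE Trans. Automat. Control}, vol. 58, 2013.

\bibitem{Chen} X. Chen, T. Chen, H. Sun, Z. S. Wu and M. Hong, ``Distributed training with heterogeneous data: bridging median- and mean-based algorithms,'' in \emph{Proc. NeurIPS}, 2020.

\bibitem{KHJ} S. P. Karimireddy, L. He and M. Jaggi, ``Learning from history for Byzantine robust optimization,'' in \emph{Proc. ICML}, 2021.

\bibitem{BK} T. Bewley and E. Kohlberg, ``The asymptotic theory of stochastic games,'' \emph{Math. Oper. Res.}, vol. 1, 1976.

\bibitem{MN} J.-F. Mertens and A. Neyman, ``Stochastic games,'' \emph{Internat. J. Game Theory}, vol. 10, 1981.

\bibitem{Neyman} A. Neyman, ``Stochastic games and nonexpansive maps,'' in \emph{Stochastic Games and Applications}, Kluwer, 2003.

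\bibitem{BGV} J. Bolte, S. Gaubert and G. Vigeral, ``Definable zero-sum stochastic games,'' \emph{Math. Oper. Res.}, vol. 40, 2015.

\bibitem{CL} M. G. Crandall and T. M. Liggett, ``Generation of semi-groups of nonlinear transformations on general Banach spaces,'' \emph{Amer. J. Math.}, vol. 93, 1971.

\bibitem{BP} H. Brezis and A. Pazy, ``Convergence and approximation of semigroups of nonlinear operators in Banach spaces,'' \emph{J. Funct. Anal.}, vol. 9, 1972.

\bibitem{Kob} Y. Kobayashi, ``Difference approximation of Cauchy problems for quasi-dissipative operators and generation of nonlinear semigroups,'' \emph{J. Math. Soc. Japan}, vol. 27, 1975.

\bibitem{CT} M. G. Crandall and L. Tartar, ``Some relations between nonexpansive and order preserving mappings,'' \emph{Proc. Amer. Math. Soc.}, vol. 78, 1980.

\bibitem{Bressan} A. Bressan, ``The unique limit of the Glimm scheme,'' \emph{Arch. Rational Mech. Anal.}, vol. 130, 1995.

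\bibitem{Reich} S. Reich, ``Strong convergence theorems for resolvents of accretive operators in Banach spaces,'' \emph{J. Math. Anal. Appl.}, vol. 75, 1980.

\bibitem{Vigeral} G. Vigeral, ``A zero-sum stochastic game with compact action sets and no asymptotic value,'' \emph{Dyn. Games Appl.}, vol. 3, 2013.

\bibitem{Ziliotto} B. Ziliotto, ``Zero-sum repeated games: counterexamples to the existence of the asymptotic value and the conjecture $\operatorname{maxmin}=\lim v_n$,'' \emph{Ann. Probab.}, vol. 44, 2016.

\bibitem{vdDM} L. van den Dries and C. Miller, ``Geometric categories and o-minimal structures,'' \emph{Duke Math. J.}, vol. 84, 1996.

\bibitem{Benaim} M. Bena\"im, ``Dynamics of stochastic approximation algorithms,'' in \emph{S\'eminaire de Probabilit\'es XXXIII}, Lecture Notes in Math. 1709, Springer, 1999.

\end{thebibliography}

\end{document}
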